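# Reconstruction of Event Streams from an Estimated Hawkes Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Private estimation of Hawkes processes is motivated by the concern that a fitted model may reveal the events it was fitted to. We ask whether the standard discretized least squares estimator does so, and at which bin sizes. Consider a stream of length $T$, bin size $\Delta$, and $p$ lags covering a support of length $s$. When $s\gg\log T$ and $p\gg T\log T$, an attacker who knows the first $p$ bins recovers every remaining bin count in polynomial time. The condition on $p$ is necessary up to a factor $\log(2+T\Delta)$. When $\Delta=T^{-\kappa}$ with $\kappa>1$, no side information is needed, and we find the sharp threshold in $s$. For a fixed support, full recovery is impossible, and we determine to first order how many triples of nearby events can be recovered. The answer is governed by a matroid partition problem, and has infinitely many jumps between $\kappa=1$ and $\kappa=2$.

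## 1 Introduction

Hawkes processes are fitted to hospital visits, transactions and online activity, where the time of a single event may be sensitive. A convenient estimator counts events in bins of size $\Delta$ and regresses each count on the preceding $p$ counts (Kirchner, 2017). Zuo et al. (2022) make this estimator differentially private. They argue that bin counts need protection, and that small bins protect time stamps poorly.

Their argument concerns the bin counts, whereas the object that is published is the fitted model. This leaves a basic question: *what can be reconstructed from the fitted model alone, and how does the answer depend on the bin size?*

One might expect very little. The regression has far fewer parameters than observations, so it does not interpolate. Apart from boundary effects, it sees only the number of events and a histogram of short time differences. The histogram records neither when a pair of events occurred nor which pairs share an event.

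We show that the whole stream can nevertheless be recovered. Each event raises, by a small amount, the coefficient at its distance from each of its neighbors. These increments add up at the true position of the event, and do not add up elsewhere. Our contributions are as follows.

1. Given one window of the data, an attacker can run the fitted model forward and reproduce the rest exactly. The number of parameters this requires is nearly optimal, and the attack tolerates substantial noise.
2. For bins polynomially smaller than $1/T$, the window is unnecessary. Recovery then has a sharp threshold at $s=\mu^{-1}\log T$, where $\mu$ is the total base intensity.
3. For a fixed support, we characterize the recoverable triples of events, with a polynomial-time attack and a matching bound for all attackers.

To our knowledge, these are the first reconstruction guarantees for an estimated Hawkes process.

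Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 presents the attacks and their guarantees. Section 5 gives examples, and Section 6 discusses limitations.

**Notations:** We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. Limits are taken as $T\to\infty$, and "w.h.p." means with probability tending to one. Positive constants $c,C$ do not depend on $T$ and may change between lines.

## 2 Background

$\diamond$ **Hawkes process.** A $d$-variate Hawkes process has intensities $\eta_i+\sum_j\int_{-\infty}^t h_{ij}(t-u)\,N^{(j)}(du)$. Equivalently, immigrants of type $i$ arrive at rate $\eta_i$, and each starts an independent branching cluster (Hawkes and Oakes, 1974). Zuo et al. (2022) and Ghassemi et al. (2022) give private estimators for this model. Neither analyzes an attack.

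$\diamond$ **Reconstruction attacks** go back to Dinur and Nissim (2003). The attacks on regression by Kasiviswanathan et al. (2013) assume known covariates, and those of Balle et al. (2022) assume that all records but one are known. In an autoregression the covariates are themselves the secret. Extraction by prompting is familiar for language models (Carlini et al., 2021; Cooper et al., 2026), and Zhang et al. (2026) reconstruct time series from matrix profiles. Our first attack is a provable form of prompted extraction, and resembles recall in an associative memory (Willshaw et al., 1969).

$\diamond$ **Reconstruction from unlabeled distances.** Jaganathan et al. (2013) recover $n^{1/2-\epsilon}$ random points of $[n]$ from *all* their pairwise distances. Our second attack adapts their intersection step. It works at the same sparsity, but uses only $T^{1+o(1)}$ of the roughly $T^2$ distances. Connelly et al. (2020) detect cycles through integer relations among edge lengths, an idea we also use. They handle every 3-connected graph with $m$ edges using $m^2$ bits of precision. For the particular graphs arising here we need $O(\log m)$ bits. At this precision false cycles are abundant, and they cause the jumps in our last result. The partition problem we use is classical (Narayanan, 1991), and recovery curves with jumps also occur for planted subgraphs (Lee et al., 2025).

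## 3 Reconstruction Problem for Hawkes Process

**Assumption 1.** The process is stationary, and $d$, $\eta$ and $H=(h_{ij})$ are fixed. We have $\eta_i>0$ and $0\le h_{ij}(t)\le Ce^{-ct}$, and $\int H$ has spectral radius less than one.

Let $\mu=\sum_i\eta_i$, and let $\lambda_j$ be the mean rate of type $j$. Put $n=\lfloor T/\Delta\rfloor$ and $p=\lceil s/\Delta\rceil$. For $t\in[n]$, let $X_t^j$ count the events of type $j$ in $((t-1)\Delta,t\Delta]$. We write $\bar x$ for the bin of an event $x$.

**Assumption 2.** We have $c\le s\le T^{o(1)}$ and $\Delta=T^{-\kappa+o(1)}$ for a constant $\kappa>0$.

Let $z_t\in\mathbb R^{dp}$ stack $X_{t-1},\dots,X_{t-p}$. Let $Z$ and $Y$ have columns $(z_t,1)$ and $X_t$, for $p<t\le n$. The conditional least squares estimator is
$$[\widehat H_1,\dots,\widehat H_p,\widehat\eta]=\Delta^{-1}YZ^\top(ZZ^\top)^{-1},$$
with a pseudoinverse if necessary. We rescale it as $A_k=T\Delta\widehat H_k$ and $A=[A_1,\dots,A_p]$. Our attacks receive $T$, $\Delta$, $s$ and a possibly perturbed model $\widetilde A=A+W$. Our impossibility results allow much more.

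**Definition 1 (Strong Attacker).** A strong attacker knows the law of the process, has unlimited computation, and observes $ZZ^\top$, $YZ^\top$ and $X_1,\dots,X_p$.

**Definition 2 (Copy).** A copy of the data is a finite collection of typed integers that, after a translation, lists the bins and types of all events in bins $p+1,\dots,n$, possibly of some events in bins $1,\dots,p$, and nothing else.

## 4 Reconstruction from the Estimated Model

Proofs are given in the appendix. Assumptions 1 and 2 are in force throughout.

### 4.1 Reconstruction from a Prefix

Suppose the attacker knows the first $p$ bins, which are a fraction $T^{-1+o(1)}$ of the data. Let $\varphi$ denote clipping to $[-L,L]$, applied entrywise.

> **Algorithm 1: Reconstruction from a Prefix.**
> **Input:** $\widetilde A$; prefix $\widehat X_t=X_t$ for $t\le p$; clipping level $L$.
> 1. Set $U_k=\varphi(\widetilde A_k)-p^{-1}\sum_{l=1}^p\varphi(\widetilde A_l)$.
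> 2. For $t=p+1,\dots,n$, let $\widehat X_t$ be $(ds)^{-1}\sum_{k=1}^pU_k\widehat X_{t-k}$, rounded to the nearest integers.
>
> **Output:** $\widehat X$.

**Theorem 1 (Recovery Guarantee).** *Let $W$ be independent of the process, with $\mathbb E\|W\|_{\rm F}^2\le p\sigma^2$. Put $q=1+T\Delta+\sigma^2$. If*
$$\frac{s}{q\log T}\to\infty,$$
*then Algorithm 1 with $L=(qs/\log T)^{1/4}$ outputs $\widehat X=X$ w.h.p.*

For $\sigma=0$, the condition says that $s\gg\log T$ and $p\gg T\log T$. Both requirements are close to necessary.

**Theorem 2 (Impossibility).** *Suppose that either*

*(i) $p\log(2+T\Delta)=o(T\log T)$, or*

*(ii) $\mu s\le(1-\xi)\log T$ for a fixed $\xi>0$.*

*Then a list of bounded length produced by a strong attacker contains a copy of the data with probability $o(1)$.*

For polylogarithmic $s$, the two conditions on $p$ differ by a factor $O(\log\log T)$.

### 4.2 Reconstruction without Side Information

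Now let $\kappa>1$, and suppose the attacker knows a constant $\Lambda\ge\max_j\lambda_j$. We *flag* $(k,i,j)$ if $\widetilde A_k(i,j)>1/(2\Lambda)$. A lag $k$ is flagged if some $(k,i,j)$ is.

A *pattern* is a finite set of integers with minimum $0$. Its graph joins points at distance at most $p$. It is *generic* if the edge lengths of each forest in its graph satisfy no nontrivial relation with coefficients in $\{-1,0,1\}$. It is *admissible* if it is generic and all its edge lengths are flagged lags.

> **Algorithm 2: Reconstruction without Side Information.**
> **Input:** $\widetilde A$; $\Lambda$; a fixed integer $m>3+6/(\kappa-1)$.
> 1. Draw $S$ uniformly from the admissible patterns with $m+1$ points and diameter at most $p$.
> 2. While $|S|\le n$ and some integer $y\notin S$ is at a flagged distance from $m$ points of $S$, add $y$ to $S$.
> 3. In each of $S$ and $-S$, give a point $y$ the type $i$ if $m$ points $x$ support it. Here $x<y$ supports it if some $(y-x,i,j)$ is flagged, and $x>y$ supports it if some $(x-y,j,i)$ is flagged. Discard points with no type.
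>
> **Output:** the two typed sets.

**Theorem 3 (Recovery Guarantee).** *Let $\kappa>1$ and $\mu s\ge(1+\xi)\log T$ for a fixed $\xi>0$. Let $W$ be any perturbation, possibly depending on the data, with entries at most $1/(4\Lambda)$ in absolute value. Then Algorithm 2 runs in polynomial time, and w.h.p. one of its two outputs is a copy of the data.*

By Theorem 2(ii), the threshold $s=\mu^{-1}\log T$ is sharp. It does not depend on the excitement function.

### 4.3 Partial Reconstruction with a Fixed Support

Let $s$ be fixed and $\kappa>1$. Join two events if they are at most $s$ apart. The components of this graph are finite, and we call them *bursts*. The flags reveal the edge lengths, so the first nontrivial objects to recover are triangles.

The *signature* of a triangle in bins $t_1\le t_2\le t_3$ is the unordered pair $\{t_2-t_1,t_3-t_2\}$. Let $\mathcal T$ be the set of signatures in the data. It contains $\Theta(T)$ of the $T^{2\kappa+o(1)}$ possible values.

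For an edge set $F$, let $r(F)$ be the number of edges in a spanning forest of $F$, and put
$$f(F)=\kappa\, r(F)-1 .$$

**Definition 3 (Rigid Set).** A nonempty edge set $F$ is rigid if $f(F)<\sum_if(F_i)$ for every partition of $F$ into two or more nonempty parts. A triangle is *exposed* if its edges lie in a common rigid set, and *hidden* otherwise.

Let $\rho(\kappa)$ be the mean number of exposed triangles per unit time, and $\rho_{\rm all}$ that of all triangles.

**Theorem 4 (Exact Leakage).** *Fix $s$, an irrational $\kappa>1$, and $\xi>0$.*

*(a) For $W$ as in Theorem 3, a polynomial-time attack without side information outputs a list $\mathcal L$ such that w.h.p.*
$$|\mathcal L\cap\mathcal T|\ge(\rho(\kappa)-\xi)T\quad\text{and}\quad|\mathcal L\setminus\mathcal T|=o(T).$$

*(b) If $H$ is supported on $[0,s]$, then every list $\mathcal L$ of length at most $T^{1+o(1)}$ produced by a strong attacker satisfies w.h.p.*
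$$|\mathcal L\cap\mathcal T|\le(\rho(\kappa)+\xi)T .$$

We take $\kappa$ irrational to avoid ties in Definition 3.

**Proposition 5 (Leakage Curve).** *The function $\rho$ is nondecreasing and positive on $(1,\infty)$, and tends to $0$ as $\kappa\downarrow1$. It jumps at $(m+1)/(m-1)$ for every integer $m\ge3$. It equals $\rho_{\rm all}$ for $\kappa>2$ and is smaller for $\kappa<2$.*

## 5 Examples

**Many pairs per coefficient.** Take $s=\log^3T$ and $\Delta=(\log T)/T$. A typical coefficient aggregates order $\log T$ pairs of events, and the ratio of parameters to observations is $T^{-1+o(1)}$. Theorem 1 still gives exact recovery.

**Noise.** An event belongs to order $s$ pairs, and each pair changes one entry of $A$ by a roughly constant amount. Informally, Gaussian noise calibrated to one typical event therefore has size $\sqrt s$. Theorem 1 shows that noise of size $o(\sqrt{s/\log T})$ does not even prevent full reconstruction.

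**Dense bursts leak first.** Consider bursts of $m$ events that are all within $s$ of each other. Their triangles become exposed at $\kappa=2,\ 5/3,\ 3/2$ for $m=3,4,5$.

## 6 Conclusion and Discussion

A finely discretized Hawkes model can be an efficiently decodable encoding of its training data. This gives a concrete reason for the protection proposed by Zuo et al. (2022).

Our results are asymptotic, and we report no experiments. They concern the grid of least squares estimates, and do not cover a model that is smoothed or constrained before release. We leave open the factor $\log(2+T\Delta)$ between Theorems 1 and 2, and whether the prefix can be removed efficiently when $\kappa=1$.

## Appendix A. Technical Lemmas

The clusters $\mathcal C$ form a Poisson process, whose intensity measure we denote by $\nu$. The size $|\mathcal C|$ has an exponential moment, since it is the total progeny of a subcritical Poisson branching process. Given the typed family tree, the parent–child delays are independent, with uniformly bounded densities and exponential tails. The duration of a cluster is at most the sum of its delays, so it also has an exponential moment. The childless immigrants of each type form a homogeneous Poisson process of positive rate, independent of all other events.

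**Lemma 1.** *(a) Fix $u\ge1$ and $r\ge0$. For any bins $t_1,\dots,t_u$,*
$$\int|\mathcal C|^r\,\#\{\text{distinct }x_1,\dots,x_u\in\mathcal C:\ \bar x_i=t_i\}\,d\nu\le C\Delta^u .$$
*The expected number of such tuples among all events is also at most $C\Delta^u$.*

*(b) Let $g$ be a function of time and type with $|g|\le1$, supported on an interval of length $w$. For $0<u\le1$, the sum of $g$ over all events differs from its mean by more than $uw$ with probability at most $2e^{-cu^2w}$.*

*Proof.* (a) Fix the tree and an ordered choice of $u$ vertices. If $u\ge2$, some chosen vertex is not an ancestor of another chosen vertex. Integrating its delay gives a factor $C\Delta$, and that delay does not affect the other chosen vertices. Repeat until one vertex remains, and then integrate the arrival time of the immigrant. There are at most $|\mathcal C|^u$ choices of vertices. The second claim follows from the multivariate Mecke formula, by summing over the partitions of the tuple into clusters.

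(b) Write $g(\mathcal C)$ for the sum of $g$ over $\mathcal C$. For small $|\theta|$, the centered log moment generating function is
$$\int\big(e^{\theta g(\mathcal C)}-1-\theta g(\mathcal C)\big)d\nu\le\theta^2\int|g|(\mathcal C)\,|\mathcal C|\,e^{|\theta||\mathcal C|}d\nu\le C\theta^2w .$$
Apply Chernoff's bound. ∎

When we count events below, we count those in bins $1,\dots,n$.

**Lemma 2.** *Fix $K$ and a graph on $[u]$ with $\chi$ components. Consider affine equations in $t_1,\dots,t_u$ whose linear parts have rank $R$ and are combinations of differences along edges. The expected number of tuples of distinct events whose bins solve the equations, and differ by at most $Kp$ along each edge, is at most $T^{\chi-\kappa R+o(1)}$. The bound is uniform in the right-hand sides.*

*Proof.* Use as coordinates one bin per component and the differences along a spanning forest. There are at most $n^\chi(2Kp+1)^{u-\chi-R}$ solutions. Each contributes at most $C\Delta^u$, and $p\Delta=T^{o(1)}$. ∎

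When events in a tuple may repeat, we apply Lemma 2 to each of the finitely many patterns of repetition, with one variable per distinct event.

Let $c_k$ count the ordered pairs of distinct events with bin difference $k$, and let $N_{kj}=\sum_{t=p+1}^nX^j_{t-k}$. If $\kappa\ge1$, then w.h.p.
$$\max_{0\le k\le p}c_k\le T^{o(1)},\qquad\sum_{k=0}^pc_k\le T^{1+o(1)},\qquad N_{kj}=(\lambda_j+o(1))T\ \text{ uniformly}.\tag{1}$$
Indeed, every term in the expansion of $c_k^u$ has $R\ge\chi$. Thus $\mathbb Ec_k^u\le T^{o(1)}$ for each fixed $u$, and Markov's inequality with a union bound gives the first claim. The others follow from Lemma 1. That lemma also shows that w.h.p. no bin holds three events, and any $10p$ consecutive bins hold at most $T^{o(1)}$ events.

Call an event $x$ *ambiguous for* $y\in\mathbb Z$ if $0<|y-\bar x|\le p$ and there are events $a\ne x$ and $b$ with $\bar b-\bar a=y-\bar x$. Call it *locally ambiguous* if $a,b$ can be chosen within $4p$ bins of $y$.

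**Lemma 3.** *If $\kappa\ge1$, then w.h.p. no $y$ has nine locally ambiguous events. If $\kappa>1$ and $m>3+6/(\kappa-1)$, then w.h.p. no $y$ has $m$ ambiguous events.*

*Proof.* Suppose distinct $x_1,\dots,x_m$ are ambiguous for $y$, through pairs $(a_i,b_i)$. The linear forms $\ell_i=\bar x_i+\bar b_i-\bar a_i$ then take equal values. Each involves at most three variables, and involves $\bar x_i$ because $a_i\ne x_i$. So the forms have rank $R'\ge m/3$, and the equations $\ell_i=\ell_1$ have rank $R\ge R'-1$.

Use the graph with edges $x_1x_i$ and $a_ib_i$. Each component not containing $x_1$ contains some pair $(a_i,b_i)$, and choosing one pair from each gives independent forms. Hence $\chi\le R'+1\le R+2$. Lemma 2 gives the bound $T^{2-(\kappa-1)R+o(1)}=o(1)$.

In the local case, take $m=9$ and add the edges $x_1a_i$. Then $\chi=1$ and $R\ge2$, which again gives $o(1)$. ∎

Multiply the last row of $Z$ by $\sqrt\Delta$. This rescales the intercept and leaves $A$ unchanged. Let $G$ be the resulting Gram matrix, with coordinates $(k,j)$ and one intercept coordinate.

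**Lemma 4.** *Let $\kappa\ge1$. W.h.p., $G\succeq T^{1-o(1)}I$, and $(v,\beta)^\top G(v,\beta)\ge cT\|v\|^2$ for all $v\in\mathbb R^{dp}$ and $\beta\in\mathbb R$. Moreover, for all $u$,*
$$\max_{k,j}\big|(G^{-1}u)_{kj}-u_{kj}/N_{kj}\big|\le T^{-3/2+o(1)}\|u\|.\tag{2}$$

*Proof.* Split the columns into consecutive blocks of length $p$, and keep every other block. Let $G_l$ be the Gram matrix of the $l$-th kept block, and $N_l$ the number of events that it uses. Each event contributes a vector of norm at most $\|v\|$ to $(v^\top z_t)_t$. Therefore
$$\|G_l\|\le N_l^2+p\Delta.\tag{3}$$

Let $\mathbb E'$ denote expectation given all events other than childless immigrants. Under this conditioning the $G_l$ are independent, because they use disjoint bins. Put $\bar G=\sum_l\mathbb E'G_l$.

The conditional variance of $v^\top z_t$ is at least $c\Delta\|v\|^2$. The average of $\mathbb E'z_t$ over the kept columns has entries at most $C\Delta$ w.h.p. By Jensen's inequality,
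$$(v,\beta)^\top\bar G(v,\beta)\ge cT\big(\|v\|^2+(\beta+\beta_v)^2\big)\quad\text{with }|\beta_v|\le C\sqrt s\,\|v\|.$$
So $\bar G$ satisfies both lower bounds.

Theorem 3.6 of Tropp (2012) states that independent symmetric random matrices $V_l$ satisfy, for $\theta>0$,
$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum_lV_l\big)\ge a\Big)\le e^{-\theta a}\operatorname{tr}\exp\big(\textstyle\sum_l\log\mathbb Ee^{\theta V_l}\big).$$
Apply it conditionally to $\bar G$ and the matrices $-G_l$. Since $G_l\succeq0$, we have $\log\mathbb E'e^{-\theta G_l}\preceq-\theta\,\mathbb E'G_l+\frac{\theta^2}2\mathbb E'G_l^2$. By (3) and Markov's inequality, $\sum_l\mathbb E'\|G_l\|^2\le T^{3/2}$ w.h.p. Taking $a=T^{0.9}$ and $\theta=T^{-0.6}$, we obtain
$$G\succeq\textstyle\sum_lG_l\succeq\bar G-T^{0.9}I\succeq\bar G/2$$
except with conditional probability $(dp+1)e^{-T^{0.3}/2}$.

Finally, subtract $N_{kj}$ from the diagonal entry in row $(k,j)$ of $G$. The entry of this row at $(l,j')$ is then at most $c_{|k-l|}$, and its intercept entry is $\sqrt\Delta N_{kj}$. By (1), the row has norm at most $T^{1/2+o(1)}$. Row $(k,j)$ of the identity $G(G^{-1}u)=u$, together with $\|G^{-1}u\|\le T^{-1+o(1)}\|u\|$, gives (2). ∎

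For a response type $i$, we write the normal equations as $G\theta=g$. Then $A_k(i,j)=T\theta_{kj}$, and
$$g_{kj}=P_k(i,j):=\sum_{t=p+1}^nX_t^iX^j_{t-k}.$$
For $\kappa\ge1$, (1) gives $\|g\|\le T^{1/2+o(1)}$.

## Appendix B. Proof of Theorem 1

The hypotheses imply $\kappa\ge1$, $p\ge T$ for large $T$, and $q\ll L^2\ll s/\log T$. By induction on $t$, it suffices to show that, uniformly in $p<t\le n$ and $i$,
$$\sum_{k,j}U_k(i,j)X^j_{t-k}=ds\,X_t^i+o_{\mathbb P}(s).\tag{4}$$

**Step 1: the size of $A$.** Let a superscript $\circ$ denote centering by the expectation, and let $z_{\rm av}$ be the average of the $z_t$. Minimizing over $\beta$ in Lemma 4 gives $\sum_t(z_t-z_{\rm av})(z_t-z_{\rm av})^\top\succeq cTI$. So row $i$ of $A$ has norm at most $C\|\sum_t(z_t-z_{\rm av})X_t^{i\circ}\|$.

A joint cumulant of bin counts is the $\nu$-integral of the product of the corresponding counts in one cluster. Lemma 1(a) therefore gives three bounds:

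- Covariances at nonzero lags are $O(\Delta^2)$.
- Covariances are nonnegative, and sum over all lags to $O(\Delta)$.
- For $k\ge1$, the cumulants of $(X^i_t,X^j_{t-k},X^i_u,X^j_{u-k})$ sum over $u$ to $O(\Delta^2)$.

Adding squared means and variances gives
$$\mathbb E\Big\|\sum_tz_t^\circ X_t^{i\circ}\Big\|^2\le C(n^2\Delta^3+pn\Delta^2)\le CpT\Delta .$$
The correction $z_{\rm av}^\circ\sum_tX_t^{i\circ}$ has squared norm $O_{\mathbb P}(pT/n^2)\cdot O_{\mathbb P}(T)=O_{\mathbb P}(p\Delta^2)$. Hence $\|\widetilde A\|_{\rm F}^2=O_{\mathbb P}(pq)$.

**Step 2: deleting a window.** Fix $t$, and delete every cluster that meets the window of bins $t-p,\dots,t-1$. Use primes for quantities computed from the remaining events, with the same $W$. By the Poisson property, $\widetilde A'$ is independent of the events in the window.

Since $s/\log T\to\infty$, w.h.p. all clusters meeting $(0,T]$ last less than $s$. Then, simultaneously for all $t$, the deleted events lie within $2p+1$ bins of $t$. Only $O(p)$ columns change, and they involve $T^{o(1)}$ events. The argument for (3) gives $\|G-G'\|+\|g-g'\|\le T^{o(1)}$. In particular, $G'\succeq T^{1-o(1)}I$ and $\|\theta'\|\le T^{-1/2+o(1)}$.

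Apply Lemma 4 to
$$\theta-\theta'=G^{-1}\big(g-g'-(G-G')\theta'\big).$$
Uniformly in all indices, we get
$$A_k(i,j)-A'_k(i,j)=\frac{T}{N_{kj}}\big(P_k(i,j)-P'_k(i,j)\big)+o(1),\qquad\|A-A'\|_{\rm F}\le T^{o(1)}.\tag{5}$$

For an event $x$ of type $j$ in the window, write $A(x)=A_{t-\bar x}(i,j)$, and likewise for the other arrays. The difference $P(x)-P'(x)$ counts pairs $(a,b)$ of types $(j,i)$ at lag $t-\bar x$, with $\bar b>p$, that have a deleted member. Exactly $X_t^i$ of them have $a=x$. Any other such pair makes $x$ locally ambiguous for $t$. By Lemma 3, all but at most eight events in the window satisfy
$$\widetilde A(x)=\widetilde A'(x)+X_t^i/\lambda_j+o(1).\tag{6}$$

**Step 3: concentration.** Condition on $\widetilde A'$, and apply Lemma 1(b) to the following sums over events in the window. As $s/L^2\gg\log T$, a union bound over $t$ shows that each is within $o_{\mathbb P}(s)$ of its conditional mean, uniformly in $t$.

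- The number of events of type $j$ has mean $\lambda_jp\Delta$.
- The sum $\sum_xU'(x)$ has terms bounded by $2L$. Its mean is zero, by stationarity and $\sum_kU'_k=0$.
- The number of $x$ with $|\widetilde A'(x)|>L/2$ has mean at most $C\Delta\|\widetilde A'\|_{\rm F}^2/L^2$. By Step 1 and (5), this is $O_{\mathbb P}(sq/L^2)=o_{\mathbb P}(s)$ uniformly.

The centering terms in $U$ and $U'$ differ by at most $\|A-A'\|_{\rm F}/\sqrt p=o(1)$. So the left side of (4) equals
$$\sum_x\big[\varphi(\widetilde A(x))-\varphi(\widetilde A'(x))\big]+o_{\mathbb P}(s).$$
The exceptions to (6) contribute $O(L)=o(s)$. The other events with $|\widetilde A'(x)|>L/2$ contribute $O(1)$ each, because $X_t^i\le2$. Every remaining event is unclipped and contributes $X_t^i/\lambda_j+o(1)$. Each of the $d$ types thus contributes $sX_t^i+o_{\mathbb P}(s)$, which proves (4). ∎

## Appendix C. Proof of Theorem 2

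We may fix the attacker's random choices.

**(i)** The attacker's observation is determined by the first and last $p$ bins, the totals of each type, and the typed pair counts at lags $0,\dots,p$. Let $\omega\to\infty$. W.h.p. the boundary bins hold at most $\sqrt T$ events, the totals are $O(T)$, and the pair counts sum to at most $\omega sT$. On this event, the number of possible observations is at most
$$e^{O(\sqrt T\log T)}\,\big(e(1+\omega T\Delta)\big)^{d^2(p+1)}=e^{o(T\log T)},$$
provided $\omega$ grows slowly enough. Each observation leads to $O(n)$ candidates for $Y$, allowing for translations.

W.h.p. there are at least $cT$ childless immigrants in bins $p+1,\dots,n$. Given the other events, their bin counts are independent Poisson variables with means at most $\mu\Delta$. A specified configuration with at least $cT$ of them has probability at most $(\mu\Delta)^{cT}=e^{-\Omega(T\log T)}$. A union bound over the candidates proves the claim.

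**(ii)** Cover each cluster by the interval from its first event to its last. The covered stretches are the busy periods of an $M/G/\infty$ queue. Start at the end of the first busy period that begins after time $2s$. From then on, independent exponential idle periods of rate $\mu$ alternate with independent, identically distributed busy periods of finite mean length.

W.h.p. the next $\lfloor T^{1-\xi/2}\rfloor$ cycles end before $T/2$. Since $T^{1-\xi/2}e^{-\mu(s+1)}\to\infty$, w.h.p. two of their idle periods exceed $s+1$. Let $I,I'$ be the lengths of the first two such periods. Condition on their indices, on $I+I'$, on $I$ modulo $\Delta$, and on everything else apart from $I$ and $I'$.

Then $I$ is uniform on a grid of spacing $\Delta$ in an interval of length $I+I'-2(s+1)$. This length has a Gamma distribution that does not depend on $T$, so the number of grid points tends to infinity in probability.

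Changing the grid point moves an interior block of events by a whole number of bins, and keeps it more than $p$ bins from all other events. The attacker's observation is unchanged. However, a copy determines the grid point, because the number of events after the idle period is fixed. Hence a bounded list succeeds with probability $o(1)$. ∎

## Appendix D. Proof of Theorem 3

Throughout this section $\kappa>1$.

**Lemma 5.** *Under the bound on $W$ in Theorem 3, w.h.p. the flagged triples $(k,i,j)$ are exactly those with $P_k(i,j)\ge1$.*

*Proof.* Let $\alpha=\min(\kappa-1,1)$ and $Q_k=\sum_{l=1}^pc_{|k-l|}c_l$ for $k\in[p]$. Then $Q_k^u$ counts $u$ quadruples of events. Each quadruple consists of two ordered pairs whose differences sum to $k$.

Take these pairs as the edges in Lemma 2. Since $k\neq0$, a solvable equation has a nonzero linear part. That part involves one or two components, and is nonzero on each component containing one of its pairs. Every component is thus involved in some equation of any basis, so $\chi\le2R$. As $R\le u$, we get $\mathbb EQ_k^u\le T^{u(1-\alpha)+o(1)}$. Taking $u$ large gives $\max_kQ_k\le T^{1-\alpha+o(1)}$ w.h.p. Also $\sum_kQ_k\le T^{2+o(1)}$ by (1).

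Let $\theta^0$ have coordinates $P_k(i,j)/N_{kj}$ and zero intercept, and put $e=g-G\theta^0$. Then $|e_{kj}|\le CQ_k/T\le T^{-\alpha+o(1)}$. The intercept coordinate of $e$ is at most $\sqrt\Delta\,T^{1+o(1)}$ in absolute value. Hence $\|e\|^2\le T^{1-\alpha+o(1)}$. Applying (2) to $\theta-\theta^0=G^{-1}e$ gives
$$\max_{k,i,j}\big|A_k(i,j)-TP_k(i,j)/N_{kj}\big|\le T^{-\alpha/2+o(1)} .$$
The claim follows because $T/N_{kj}\ge1/\Lambda-o(1)$. ∎

For each flagged lag, choose a pair of events that realizes it and whose later member is after bin $p$. Call this pair the *witness* of the lag. The witnesses of the edges of an admissible pattern form its *witness graph*. Distinct edges have distinct witnesses, since a generic pattern has distinct edge lengths.

**Lemma 6.** *Fix $K$. The following hold w.h.p.*

*(a) Take any set of at most $K$ events that is connected through bin distances at most $p$. Its bins satisfy no nontrivial integer relation whose coefficients sum to zero and are at most $K$ in absolute value. In particular, the bins are distinct and form a translate of a generic pattern.*

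*(b) Consider admissible patterns with at most $K$ points and a connected, rigid graph. All but $T^{1-c}$ of them have a connected witness graph. When the witness graph is connected, the witnesses of each triangle form a triangle.*

*Proof.* Part (a) is Lemma 2 with $\chi=R=1$.

For (b), fix the edge set $E$ of the pattern. Fix also the shape of its witness graph, with edges directed in time and labeled by $E$. There are finitely many choices. The components of the witness graph partition $E$ into sets $F_i$.

By genericity, the witnesses of a forest contain no cycle. So the $i$-th component has $u_i\ge r(F_i)+1$ vertices. Given the pattern, one bin determines all bins in that component. By Lemma 1(a), the expected number of patterns with this witness shape is at most
$$Cp^{r(E)}\prod_in\Delta^{u_i}\le T^{1+f(E)-\sum_if(F_i)+o(1)}.$$
With two or more components, rigidity makes the exponent less than one. Markov's inequality gives the first claim.

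The lengths in a triangle satisfy $\ell_1+\ell_2=\ell_3$. If the witness graph is connected, then by (a) with $K^2$ in place of $K$, this relation holds identically in the bins of the witnesses. Three distinct pairs whose signed incidence vectors sum to zero form a triangle. ∎

**Lemma 7.** *For $m\ge3$, the complete graph $K_m$ is rigid if and only if $\kappa>(m+1)/(m-1)$.*

*Proof.* Put $r=m-1$ and
$$\psi(x)=\kappa x-1-(\kappa r-1)\frac{x(x+1)}{r(r+1)} .$$
The partition into single edges costs more than $f(K_m)$ exactly when $\psi(1)>0$, that is, when $\kappa>(m+1)/(m-1)$. This proves necessity.

Conversely, if $\psi(1)>0$, then concavity and $\psi(r)=0$ give $\psi>0$ on $[1,r)$. A part of rank $x$ has at most $x(x+1)/2$ edges. So a part of rank less than $r$ has a higher cost per edge than $K_m$, which settles partitions having only such parts. If some part has rank $r$, it alone costs $f(K_m)$, and the other parts have positive cost. ∎

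**Proof of Theorem 3.** The running time is polynomial because $m$ is fixed. Suppose $m+1$ consecutive events span more than $p$ bins. Then some interval $[i,i+s-1]$, with integer $0\le i\le T$, holds at most $m+1$ immigrants. This has probability at most $CTs^{m+1}e^{-\mu s}=o(1)$, so we may assume that it does not happen.

*The seed.* By Lemmas 5 and 6(a), each run of $m+1$ consecutive events after bin $p$ gives an admissible pattern. By (1), these runs give at least $T^{1-o(1)}$ different patterns. The graph $K_{m+1}$ is rigid by Lemma 7. By Lemma 6(b), w.h.p. the chosen seed $\{y_0,\dots,y_m\}$ has all its triangles witnessed by triangles.

The witnesses of the $m\ge4$ edges $y_0y_i$ then intersect pairwise, so they share an event $w_0$. Write them as $w_0w_i$. The witness of $y_iy_j$ must be $w_iw_j$. Thus the seed is isometric to the bins of $w_0,\dots,w_m$. Step 2 commutes with isometries, so we identify the two sets. At least $m$ of these events are after bin $p$.

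*No false point is added.* Consider the first time that Step 2 adds an unoccupied $y$. Each of the $m$ events used is ambiguous for $y$, because a witness with $a=x$ would put $b$ in bin $y$. This contradicts Lemma 3.

*Every event after bin $p$ is added.* Events between the $m$ seed events found above are at flagged distances from all of them. Hence the final set $S$ contains $m$ consecutive events after bin $p$. The next event on either side, if it is after bin $p$, is at flagged distances from those $m$. Induction gives the claim.

*Types.* Consider the correct orientation. The true type of each event after bin $p$ is supported by $m$ neighbors. Every event that supports a wrong type at $y$ is ambiguous for $y$, so no wrong type is assigned. The output for this orientation is a copy. ∎

## Appendix E. Proofs of Theorem 4 and Proposition 5

The following is a standard uncrossing argument; see Narayanan (1991).

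**Lemma 8.** *Let $\kappa>1$ be irrational. The edge set of a finite graph has a unique partition minimizing $\sum_if(E_i)$. Its parts are the maximal rigid sets, and each is the edge set of a connected induced subgraph.*

*Proof.* No part of a minimizer can be split at lower cost. A split at equal cost would make $\kappa$ rational. So every part is rigid.

Suppose a rigid set $F$ meets exactly the parts $E_1,\dots,E_j$, with $j\ge2$. Repeated use of the submodularity of $r$ gives
$$f(E_1\cup\dots\cup E_j)\le f(F)+\sum_{i\le j}\big[f(E_i)-f(E_i\cap F)\big]<\sum_{i\le j}f(E_i),$$
which contradicts minimality. So the parts are the maximal rigid sets, and the minimizer is unique.

Splitting a disconnected part into its components would lower the cost. Moving an edge into a connected part that spans both its ends would not raise the cost, contrary to uniqueness. ∎

**Proof of Proposition 5.** Rigidity requires $\kappa(\sum_ir(F_i)-r(F))>j-1$ for each partition into $j\ge2$ parts. This condition is monotone in $\kappa$. A set $F$ with at least two edges is not rigid once $(\kappa-1)|F|<1$, so dominated convergence gives $\rho(1+)=0$.

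Bursts with graph $K_m$ occur at a positive rate, since isolated groups of $m$ childless immigrants do. By Lemma 7, their triangles are exposed for $\kappa>(m+1)/(m-1)$. For smaller irrational $\kappa$, Lemmas 7 and 8 show that their maximal rigid sets are single edges. This gives positivity and the jumps. The case $m=3$ gives the last assertion. ∎

We record three facts for Theorem 4, each of which holds w.h.p.

- Two events are at most $s$ apart exactly when their bins are at most $p$ apart. The expected number of exceptions is $O(T\Delta)=o(1)$.
- Distinct triangles have distinct signatures. For disjoint triangles use Lemma 2 with $\chi=R=2$, and for overlapping ones use Lemma 6(a).
- There are $(\rho(\kappa)+o(1))T$ exposed triangles. For a large enough constant $K$, at most $\xi T/2$ triangles lie in bursts with more than $K$ events. Both statements follow from the ergodic theorem.

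**Proof of Theorem 4(a).** Enumerate the admissible patterns with at most $K$ points and a connected, rigid graph. Output the signatures of all their triangles. By Lemma 6(b), $O(T^{1-c})$ of the outputs are false.

Now take an exposed triangle in a burst of at most $K$ events that lies within bins $p+1,\dots,n$. By Lemmas 5, 6(a) and 8, the vertices of its maximal rigid set form one of the enumerated patterns. So its signature is in the output. ∎

**Proof of Theorem 4(b).** Fix a connected graph on at most $K$ ordered, typed vertices, with edge set $E$ and a hidden triangle $E_0\subseteq E$. Let $\mathcal B$ be the set of generic typed patterns with this graph. Let $\zeta(B)$ be the signature of $E_0$ in $B\in\mathcal B$. There are finitely many choices of the graph and triangle. It therefore suffices to show that $o_{\mathbb P}(T)$ bursts have a shape $B\in\mathcal B$ with $\zeta(B)\in\mathcal L$. We again fix the attacker's random choices.

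*Step 1: the law of the bursts.* Call $t$ a renewal if bins $t-p+1,\dots,t$ are empty. Since $H$ is supported on $[0,s]$, the process restarts from an empty history at each renewal (cf. Costa et al., 2020). Let $t_0$ be the first renewal with $t_0\ge p$, and $t_1$ the last with $t_1\le n-p$. W.h.p. $t_0<t_1$, and only $O_{\mathbb P}(1)$ events lie outside $(t_0,t_1]$. Condition on $t_0$, $t_1$ and the counts outside this range.

The interior is a concatenation of words, with probability proportional to the product of their weights. A word is either one empty bin, of weight $e^{-\mu\Delta}$, or a burst $B$ followed by $p$ empty bins. In the second case, its weight $w(B)$ is the probability that the restarted process begins with this word.

Suppose $B$ has at most $K$ events, in distinct bins. Its word has bounded duration, and along it the intensities are bounded above and away from zero. Thus $w(B)\asymp\Delta^{|B|}$.

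Let $M_B$ be the number of interior bursts of shape $B$, and let $M=\sum_BM_B$. The number $V$ of empty words is determined by $\mathbf M=(M_B)$. Counting the orderings of the words gives
$$\mathbb P(\mathbf M)\propto e^{-\mu\Delta V}\,(V+1)\cdots(V+M)\prod_B\frac{w(B)^{M_B}}{M_B!}.\tag{7}$$
Call $\mathbf M$ *typical* if $V\ge cn$, $M\le CT$, and each type has at least $cT$ one-event bursts. By the ergodic theorem this holds w.h.p., for suitable constants.

*Step 2: splitting a burst.* Let $E_1,\dots,E_j$ be the partition of $E$ from Lemma 8. We have $j\ge2$ because $E_0$ is hidden. For $B\in\mathcal B$, the vertices of $E_i$ form a burst shape $B_i$ whose graph is exactly $E_i$. These shapes are distinct, by genericity.

Let $\mathbf M$ be typical with $M_B\ge1$. Remove one burst $B$, and add $B_1,\dots,B_j$ as separate bursts. Then remove $e=\sum_i|B_i|-|B|$ one-event bursts, with types chosen to restore the total of each type. Adjust $V$ by $O(p)$ to restore the length, and call the result $\mathbf M'$.

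All type totals and all typed pair counts at lags at most $p$ are preserved. Hence the attacker's observation and list are unchanged. For fixed $B$, the map $\mathbf M\mapsto\mathbf M'$ is injective.

Since $p\Delta=O(1)$ and $Mp/V=O(1)$, the factor involving $V$ in (7) is multiplied by $\Theta(n^{j-1-e})$. Each removed one-event burst contributes a further factor $\Theta(T/\Delta)=\Theta(n)$. Therefore
$$\mathbb P(\mathbf M')\prod_iM'_{B_i}\asymp\gamma\,\mathbb P(\mathbf M)M_B,\qquad\gamma:=\frac{\prod_iT\Delta^{r(E_i)}}{T\Delta^{r(E)}}=T^{f(E)-\sum_if(E_i)+o(1)} .$$
Here and below, $i$ ranges over $[j]$. Define
$$\Phi(\zeta)=\sum_{B\in\mathcal B:\,\zeta(B)=\zeta}\ \prod_iM_{B_i}.$$
Sum over $B$ and $\mathbf M$, remove the conditioning, and apply the Cauchy–Schwarz inequality. This gives
$$\mathbb E\Big[\mathbf 1_{\rm typical}\sum_{B\in\mathcal B:\,\zeta(B)\in\mathcal L}M_B\Big]\le\frac C\gamma\,\mathbb E\sum_{\zeta\in\mathcal L}\Phi(\zeta)\le\frac{T^{1/2+o(1)}}{\gamma}\Big(\mathbb E\sum_\zeta\Phi(\zeta)^2\Big)^{1/2}.\tag{8}$$

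*Step 3: the second moment.* The sum $\sum_\zeta\Phi(\zeta)^2$ counts pairs $B,B'\in\mathcal B$ with equal signatures, together with a choice of a burst in the data for each $B_i$ and each $B'_i$. Let $J$ be the set of $i$ for which the burst chosen for $B_i'$ is also among those chosen for $B$. Put $F_J=E_0\cup\bigcup_{i\in J}E_i$.

There are at most $p^{r(E)}$ choices of $B$. Given $B$ and $J$, the lengths of the edges $F_J$ in $B'$ have $O(1)$ possible values. So there are $O(p^{r(E)-r(F_J)})$ choices of $B'$. Distinct bursts have disjoint events, so Lemma 1(a) bounds the contribution of $J$ by
$$Cp^{2r(E)-r(F_J)}\prod_iT\Delta^{r(E_i)}\prod_{i\notin J}T\Delta^{r(E_i)}=\gamma^2\,T^{1+\sum_{i\in J}f(E_i)-f(F_J)+o(1)} .$$

Consider the partition of $E$ into $F_J$ and the nonempty sets $E_i\setminus E_0$ with $i\notin J$. It places the hidden triangle within one part, so it is not the minimizer. Since $f$ is monotone and positive on nonempty sets, it follows that
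$$f(F_J)>\sum_{i\in J}f(E_i).$$
Hence $\mathbb E\sum_\zeta\Phi(\zeta)^2\le\gamma^2T^{1-c}$, and the right side of (8) is at most $T^{1-c/2+o(1)}=o(T)$. Markov's inequality completes the proof. ∎
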